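\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\setN}{\mathbb{N}}
\newcommand{\setZ}{\mathbb{Z}}
\newcommand{\setR}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\tr}{\operatorname{tr}}

\title{Linear Runs in Fixed Petri Nets\\ with Nested Zero Tests or a Finite-Index Stack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Petri net reachability is Ackermann-complete, but in the hard instances the net itself grows. In a fixed net, mutually reachable configurations are known to be joined by runs of linear length. In this paper we prove linear bounds for reachability itself, in two extensions of Petri nets. In a fixed net with nested zero tests, every run from $x$ to $y$ with a visible trace $w$ can be replaced by a run with the same ends and the same trace, of length $O(1+|w|+\norm{x}+\norm{y})$. In a fixed net with a stack, restricted to derivations of a fixed finite index, the bound is $O(1+|w|+\norm{y-x})$. Hence reachability in every fixed system of either kind is in PSPACE, and its trace languages are in NL, even with silent transitions. Both bounds come from a single theorem, which says that a geometric property passes from monotone relations to their iteration. The constants depend on the system, and the proof does not compute them.
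\end{abstract}

\section{Introduction}
Petri nets model systems with unboundedly many identical resources, and most questions about them come down to reachability. When the net is part of the input, this problem is Ackermann-complete~\cite{LS19,CO21,Ler21}. It remains decidable with \emph{nested zero tests}, where a counter can be tested only together with all the preceding ones~\cite{Rei08}, and the upper bound is still Ackermannian~\cite{GCL25}. It also remains decidable with a stack. This was shown first for derivations of finite index~\cite{AG11}, and recently in general~\cite{GKM25}.

\medskip

Much less is known when the system is fixed and only the configurations vary. There is a fixed vector addition system with states whose reachability problem, for configurations written in binary, is PSPACE-hard~\cite{DHR24}. The general upper bounds place the problem at a level of the fast-growing hierarchy that depends on the system, although better bounds are known in small dimension (see~\cite{three} for dimension three). For a fixed vector addition system, Jecker~\cite{Jec} asked whether shortest runs are linear in the source and the target. Fixing only the dimension is not enough, since unary systems with three counters can have exponential shortest runs~\cite{CLLLM20}.

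\medskip

Our starting point is a bound for \emph{mutual} reachability. Leroux~\cite{Ler19,Ler22} proved that mutually reachable configurations $x,y$ of a fixed Petri net are joined by a run of length $O(\norm{y-x})$. His proof first makes some counters large, and then follows a straight line by means of short cycles. It depends on reversibility, which makes the displacements of these cycles a lattice. An arbitrary run may offer no such cycles, because it may spend a counter or an input letter all along its way. With zero tests or a stack there is a second obstacle. The natural steps are then whole computations, between two tests or inside a call, and a single step can be arbitrarily long.

\medskip

\textbf{Contribution}.
We prove that shortest runs are linear in every fixed Petri net with nested zero tests (Theorem~\ref{thm:priority}), and in every fixed Petri net with a stack of fixed finite index (Theorem~\ref{thm:grammar}). In both cases the visible trace of the run can be prescribed. Reachability in such a system is therefore in PSPACE, and its trace languages are in NL (Corollary~\ref{cor:space}). Plain Petri nets, the setting of Jecker's question, form the bottom level of our inductions. The main result is the step from one level to the next: a property that we call \emph{flexibility} is preserved when monotone relations are iterated (Theorem~\ref{thm:iteration}). We do not treat stacks of unbounded index, and we obtain no bound on the constants.

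Several ideas are borrowed. Reading zero tests and finite-index grammars as iterated monotone relations goes back to~\cite{Rei08,AG11}, see also~\cite{GCL25}. We make counters large as Rackoff does~\cite{Rac78}, and we follow straight lines as in~\cite{LS04,Ler22}. Flexibility is modelled on the description of reachability sets by cones and lattices~\cite{Ler11,GRE22}. What we add is a version of that description in which the cone and the lattice stay fixed while traces and errors grow without bound.

\medskip

\textbf{Outline}.
Part~\ref{part:tools} introduces scales, flexibility, and nets with infinitely many actions. Part~\ref{part:overview} derives the main results from two lemmas, which are proved in Part~\ref{part:lifting} and Part~\ref{part:low}. Part~\ref{part:conclusion} states two open problems.

\part{Flexibility}\label{part:tools}
This part sets up the property that is carried through our inductions. We write $\norm{\cdot}$ for the Euclidean norm. A \emph{subspace} is always a subspace of some $\setR^m$ spanned by rational vectors. For a subspace $V$ and an integer $k\geq1$ we let $V[k]=V\cap k\setZ^m$. This is a lattice of full rank in $V$, so the points of $V$ are at bounded distance from it. For two subspaces $V,V'$, the distance to $V\cap V'$ is at most a constant times the sum of the distances to $V$ and to $V'$.

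\section{Scales}
If a linear bound fails, it fails along a sequence of runs. We treat such a sequence as one object, by working in an ultrapower with respect to a non-principal ultrafilter on $\setN$ (see~\cite{Gol98}). Ordinary objects are called \emph{standard}, and objects of the ultrapower are called \emph{internal}. A standard set and its extension are denoted by the same letter. We use three classical facts.
\begin{itemize}
\item \emph{Transfer.} First-order statements about standard objects hold for internal ones. For instance, a non-empty internal set of natural numbers has a least element.
\item \emph{Saturation.} Countably many internal conditions have a common solution if any finitely many of them have one.
\item A \emph{finite} vector $v$, that is, one whose norm is below a standard number, is infinitely close to a unique standard vector $\st(v)$.
\end{itemize}
Systems, subspaces, cones and linear maps are standard. Runs, families of intervals and functions on intervals are internal. By ``finitely many'' we mean a standard number.

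\medskip

A \emph{scale} is an internal real $N\geq1$. A number or a vector is \emph{small} at scale $N$ if its norm is at most $nN$ for some standard $n$. Otherwise it is \emph{huge}. When no scale is named, the scale is $N$. The following lemma is our source of uniform constants.

\begin{lemma}\label{lem:uniform}
An internal set of small numbers is bounded by $nN$ for a single standard $n$.
\end{lemma}
\begin{proof}
The natural numbers $n$ such that $nN$ is a bound form an internal set. It contains all the infinite ones, so its least element is standard.
\end{proof}

\section{Flexible Pairs}
An \emph{open cone} of a subspace $V$ is a non-empty convex set $K$ that is open in $V$ and stable under multiplication by positive reals. In particular $V$ is an open cone of itself. A vector $p$ is \emph{deep} in $K$ if some point of $V$ is at small distance from $p$, and all such points are in $K$. If $p$ is deep in open cones $K$ of $V$ and $K'$ of $V'$, then $p$ is at small distance from $V\cap V'$. So $K\cap K'$ is non-empty by transfer, and $p$ is deep in it.

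\medskip

Let $E\subseteq\setZ^m$ be internal and let $p\in\setZ^m$. Given a standard $z\in V$ and a standard integer $n\geq1$, we say that $(E,p)$ \emph{fills $(V,z,n)$ at $M$} if
\[
\{\,q\in p+V[n!] \;:\; \norm{q-Mz}\leq M/n\,\}\subseteq E .
\]
This condition becomes weaker as $n$ grows. The pair \emph{realizes} $z$ along $V$ if, for some standard $n$, it fills $(V,z,n)$ at every small $M\geq nN$. The pair is \emph{flexible}, with \emph{witness} $(V,K)$, if $p$ is deep in the open cone $K$ of $V$ and every standard $z\in K$ is realized along $V$.

Flexibility is not affected when $N$ is multiplied by a finite factor. It is preserved when $E$ is replaced by an internal set that contains the small elements of $E$.

\begin{example}
If $u$ is huge, the pair formed by $\{(i,j)\in\setN^2: j\leq 2^i\}$ and $(u,2^u)$ is flexible, with the open quadrant as its cone. The pair formed by $\{2^i:i\in\setN\}$ and $2^u$ is not flexible.
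\end{example}

\begin{lemma}\label{lem:closure}
Let $(E,p)$ be flexible with witness $(V,K)$.
\begin{enumerate}
\item If $(E',p')$ is flexible, so is $(E\times E',(p,p'))$.
\item If $p$ is deep in an open cone $K'$ of $V'$, then $(E\cap(p+V'),p)$ is flexible with witness $(V\cap V',K\cap K')$.
\item If $\pi$ is a linear map with integer coefficients, then $(\pi E,\pi p)$ is flexible.
\end{enumerate}
In particular, a finite sum of flexible pairs is flexible.
\end{lemma}
\begin{proof}
The first two items follow from the definitions. For the third one we take the witness $(\pi V,\pi K)$. Let $s:\pi V\to V$ be a rational linear section of $\pi$, and let $\tilde p\in V$ be at small distance from $p$. A point $v\in\pi V$ at small distance from $\pi p$ is the image of $\tilde p+s(v-\pi\tilde p)\in K$. So $\pi p$ is deep in $\pi K$.

Let $z\in K$ be realized with parameter $n$. Choose a multiple $k$ of $n!$ such that $s$ maps $(\pi V)[k]$ into $V[n!]$. Let $n'\geq k$, let $M\geq n'N$ be small, and let $q'\in\pi p+(\pi V)[n'!]$ be within $M/n'$ of $M\pi z$. Pick $q_0\in p+V[k]$ within $O(N)$ of $Mz$, and let $q=q_0+s(q'-\pi q_0)$. Then $q\in p+V[n!]$, $\pi q=q'$, and $\norm{q-Mz}=O(M/n')$ with a constant independent of $n'$. Hence $q\in E$ when $n'$ is large enough.
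\end{proof}

When the second item is applied with $K'=V'$, we say that we \emph{restrict to $V'$}.

\begin{lemma}\label{lem:freeze}
Let $(E,p)$ be flexible, let $W$ be a subspace at small distance from $p$, and let $k,\beta\geq1$ be standard integers. Then $E$ contains a small $q\in p+W[k]$. Given finitely many linear forms $\varphi_i$ such that $\varphi_i(p)$ is positive and huge, we can also require $\varphi_i(q)\geq\beta N$.
\end{lemma}
\begin{proof}
The vector $p$ is deep in $\{v\in W:\varphi_i(v)>0\text{ for all }i\}$. By Lemma~\ref{lem:closure} there is a witness $(V,K)$ with $K$ inside this cone. Let $z\in K$ be realized with a parameter $n\geq k$ so large that $\varphi_i\geq\varphi_i(z)/2$ on the ball of radius $1/n$ around $z$. If $M$ is a large enough standard multiple of $N$, the set $p+V[n!]$ has a point within $M/n$ of $Mz$, and this point is suitable.
\end{proof}

\section{Nets with Infinitely Many Actions}
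A \emph{net} with $d$ counters has a finite set of states, an integer linear map $\Delta:\setZ^m\to\setZ^d$, and a possibly infinite set of \emph{actions}. An action $a$ has a source state, a target state, a \emph{count vector} $\psi(a)\in\setN^m$, a \emph{hurdle} $H(a)\in\setN^d$, and a \emph{trace} $\tr(a)$. We require $H(a)+\Delta\psi(a)\geq0$, and $\norm{H(a)}\leq\kappa\norm{\psi(a)}$ for a constant $\kappa$. A trace is a word, or a pair of words. Pairs are concatenated componentwise, and their length is the total length.

A \emph{path} is a word of actions with matching states. Count vectors add up along a path, and traces are concatenated. Following~\cite{Hac76,Ler22}, the hurdle of a path is given by $H(\varepsilon)=0$ and $H(a\sigma)=\max\{H(a),H(\sigma)-\Delta\psi(a)\}$. The path $\sigma$ is \emph{executable} from $x$ if $x\geq H(\sigma)$, and it then \emph{leads} from $x$ to $x+\Delta\psi(\sigma)$. Its \emph{size} is $\norm{\psi(\sigma)}$, and it is \emph{small} if its size is small. After enlarging $\kappa$, both $\norm{H(\sigma)}$ and $\norm{\Delta\psi(\sigma)}$ are at most $\kappa\norm{\psi(\sigma)}$. Two paths are \emph{equivalent} if they have the same source state, target state and trace. A \emph{relaxation} of a net is obtained by deleting some of its counters.

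\medskip

A \emph{run} is a pair $(x,\sigma)$ with $x\geq H(\sigma)$. It is \emph{flexible} if the pair formed by
\[
P(\sigma)=\{(x',\psi(\sigma')) : \sigma'\text{ is equivalent to }\sigma,\ x'\geq H(\sigma')\}
\qquad\text{and}\qquad (x,\psi(\sigma))
\]
is flexible. A run with $L$ actions has \emph{positions} $0,\ldots,L$ and configurations $x_0,\ldots,x_L$. An \emph{interval} $f=[a,b]$ of positions carries a run $(x_a,\sigma_f)$, with count vector $\psi(f)$ and trace $\tr(f)$. It is \emph{low} if $x_t$ is small for every $t\in f$. We denote by $E(f)$ the set of count vectors of the paths that are equivalent to $\sigma_f$ and lead from $x_a$ to $x_b$. We have $E([a,b])+E([b,c])\subseteq E([a,c])$. We say that $f$ is \emph{flexible with fixed ends} if $(E(f),\psi(f))$ is flexible.

\begin{lemma}\label{lem:runs}
The following hold in every net.
\begin{enumerate}
\item A run with a standard path is flexible. So is the concatenation of two flexible runs.
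\item If the run on $f=[a,b]$ is flexible and $x_b-x_a$ is small, then $f$ is flexible with fixed ends.
\item If $f=[a,b]$ is flexible with fixed ends and $x_a$ is small, then the run on $f$ is flexible.
\end{enumerate}
\end{lemma}
\begin{proof}
A standard path stays executable when the huge counters are given any large enough values. So the open orthant on these counters is a witness. For a concatenation, take the product, restrict to the subspace $x'=x+\Delta\psi$, and apply $(x,\psi,x',\psi')\mapsto(x,\psi+\psi')$.

For the second item, restrict $P(\sigma_f)$ to the subspace where $\Delta\psi=0$ and where $x$ vanishes on the small counters of $x_a$. A small element $(x',\psi')$ of the result satisfies $x'\leq x_a$ and $\Delta\psi'=x_b-x_a$. Hence $\psi'\in E(f)$, and we conclude by projection. The third item follows from $\{x_a\}\times E(f)\subseteq P(\sigma_f)$.
\end{proof}

\part{Paper Overview}\label{part:overview}
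In this part we state the iteration theorem and reduce it to two lemmas. We then apply it to zero tests and to stacks.

\section{Iterating Flexible Actions}
A net is \emph{locally flexible} if, in the net and in all its relaxations, every run of one action is flexible at every scale at which its trace is small.

\begin{theorem}\label{thm:iteration}
In a locally flexible net, every run is flexible at every scale at which its trace is small.
\end{theorem}

The proof is by induction on the number of counters. Relaxations of a locally flexible net are locally flexible, so we may make the following assumption.
\begin{quote}
$(*)$ The net is locally flexible, and Theorem~\ref{thm:iteration} holds for its relaxations with fewer counters.
\end{quote}
The theorem is then the conjunction of the next two lemmas, which hold at every scale.

\begin{lemma}\label{lem:lifting}
Assume $(*)$. A run with a small trace is flexible if the runs on all its low intervals are flexible.
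\end{lemma}
\begin{proof}
See Part~\ref{part:lifting}.
\end{proof}

\begin{lemma}\label{lem:low}
Assume $(*)$. A run with a small trace whose configurations are all small is flexible.
\end{lemma}
\begin{proof}
See Part~\ref{part:low}.
\end{proof}

\section{Nested Zero Tests}
A \emph{Petri net action} is a pair $a=(a_-,a_+)$ of vectors in $\setN^d$. It leads from any $x\geq a_-$ to $x-a_-+a_+$. A \emph{Petri net with nested zero tests} has finitely many states and finitely many transitions between them. A transition carries a Petri net action, a \emph{level} $j\in\{0,\ldots,d\}$, and a label, which is a letter or the empty word. It can be fired from $x$ only if $x(1)=\cdots=x(j)=0$. The trace of a run is the concatenation of its labels.

\begin{theorem}\label{thm:priority}
For every Petri net with nested zero tests there is a constant $c$ with the following property. For every run from $x$ to $y$ with trace $w$, there is a run from $x$ to $y$, between the same states and with trace $w$, of length at most $c\,(1+|w|+\norm{x}+\norm{y})$.
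\end{theorem}
\begin{proof}
Let $\psi$ count the occurrences of each transition, and let $\Delta$ map such a count to its displacement. Flexibility of a run is defined as for nets, from the pairs $(x',\psi')$ given by the runs with the same end states and trace. The first item of Lemma~\ref{lem:runs} still holds, with the same proof, because a standard path does not test a huge counter.

We show by induction on $j$ that, in a system $B$ whose levels are at most $j$, every run is flexible at every scale at which its trace is small. If $j=0$, then $B$ is a net with finitely many actions. It is locally flexible by Lemma~\ref{lem:runs}, so Theorem~\ref{thm:iteration} applies.

Let $j\geq1$, and let $B'$ be $B$ without its transitions of level $j$. A \emph{round} is a word $t\rho$, where $t$ has level $j$ and $\rho$ is a path of $B'$, that leads from some configuration to one whose first $j$ counters are zero. The values of these $j$ counters along a round are determined, and the other counters are never tested. So the rounds, with their usual hurdles, are the actions of a net $A$ over the counters $j+1,\ldots,d$.

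Consider a run of one round $t\rho$ with a small trace. By induction its part $\rho$ is flexible in $B'$. Concatenate it with the fixed transition $t$, restrict to the subspace where the first $j$ coordinates of $x$ and of $\Delta\psi$ vanish, and drop the first $j$ counters. This shows that the run is flexible in $A$. A relaxation of $A$ arises in the same way from $B$ with some untested counters deleted. Hence $A$ is locally flexible, and by Theorem~\ref{thm:iteration} every sequence of rounds with a small trace is flexible. A run of $B$ that is not a run of $B'$ consists of a run of $B'$, a sequence of rounds, a transition, and a run of $B'$. This completes the induction.

If no constant $c$ works, then by transfer there is an internal counterexample for an infinite $c$. It is flexible at scale $N=1+|w|+\norm{x}+\norm{y}$. Lemma~\ref{lem:freeze}, applied to the subspace defined by $x=0$ and $\Delta\psi=0$, gives a run of small length with the same ends and trace. This is a contradiction.
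\end{proof}

\section{A Stack of Finite Index}
As usual, we present the stack by a context-free grammar. A \emph{grammar net} has finitely many rules of the forms $X\to YZ$ and $X\to(a,\ell)$, where $X,Y,Z$ are nonterminals, $a$ is a Petri net action, and $\ell$ is a letter or the empty word. A derivation tree \emph{leads} from $x$ to $y$ if the word of actions at its leaves does. Its trace is the concatenation of the labels at its leaves. Its \emph{index} is its Strahler number. That is, a leaf has index $0$, and a tree whose two subtrees have indices $i$ and $j$ has index $\max\{i,j\}$ if $i\neq j$, and $i+1$ otherwise.

\begin{theorem}\label{thm:grammar}
For every grammar net and every $k\in\setN$ there is a constant $c$ with the following property. If a derivation tree of index at most $k$ with trace $w$ leads from $x$ to $y$, then so does a derivation tree of index at most $k$, with the same root and trace, that has at most $c\,(1+|w|+\norm{y-x})$ nodes.
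\end{theorem}
\begin{proof}
Let $\psi(\tau)$ count the rules used in a tree $\tau$. Let $H(\tau)$ and $\Delta\psi(\tau)$ be the hurdle and the displacement of its word of actions. Let $P_k(\tau)$ be the set of pairs $(x',\psi(\tau'))$ with $x'\geq H(\tau')$, where $\tau'$ has index at most $k$ and the same root and trace as $\tau$. We show by induction on $k$, for all grammar nets, that $(P_k(\tau),(x,\psi(\tau)))$ is flexible whenever $\tau$ has index at most $k$, its trace is small, and $x\geq H(\tau)$. For $k=0$ this is the case of a standard path.

Let $k\geq1$. We define a net $A$ with $2d$ counters whose states are the nonterminals. Its count vectors are pairs $(\psi_1,\psi_2)$, with displacement $(\Delta\psi_1,-\Delta\psi_2)$. Each rule $X\to YZ$, with unit vector $e$, gives the following actions, where $\tau$ ranges over trees of index less than $k$.
\begin{itemize}
\item If $\tau$ has root $Y$: an action from $X$ to $Z$ with count vector $(\psi(\tau)+e,0)$, hurdle $(H(\tau),0)$, and trace $(\tr(\tau),\varepsilon)$.
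\item If $\tau$ has root $Z$: an action from $X$ to $Y$ with count vector $(0,\psi(\tau)+e)$, hurdle $(0,H(\tau)+\Delta\psi(\tau))$, and trace $(\varepsilon,u)$, where $u$ is $\tr(\tau)$ read backwards.
\end{itemize}
A path of $A$ followed by a leaf describes a tree of index at most $k$, read along one branch. Every such tree arises in this way, by always following a child of largest index. The tree leads from $x$ to $y$ exactly when the path leads from $(x,y)$ to some $(x',y')$ such that the leaf leads from $x'$ to $y'$. The trace of the tree is determined by the trace of the path and by the leaf.

The net $A$ is locally flexible. Indeed, in a relaxation, an action constrains only the remaining counters of one of the two blocks. We apply the induction hypothesis to the grammar net restricted to these counters, followed for the second block by the map $(x,\psi)\mapsto(x+\Delta\psi,\psi)$. We then add $e$, and take the product with an empty run on the other block. So Theorem~\ref{thm:iteration} applies to $A$. To finish the induction, take the product of the run of $A$ with the leaf, restrict to the subspace where their ends match, and keep $x$ and the sum of the count vectors.

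If no constant $c$ works, take an internal counterexample for an infinite $c$, and let $N=1+|w|+\norm{y-x}$. Lemma~\ref{lem:freeze} gives a small $(x',\psi(\tau'))\in P_k(\tau)$ such that $\Delta\psi(\tau')=y-x$ and $x'$ agrees with $x$ on the small counters of $x$. Then $x'\leq x$, so $\tau'$ leads from $x$ to $y$. This is a contradiction.
\end{proof}

\begin{remark}
A Petri net is a grammar net all of whose trees have index at most $1$. So the bound $O(\norm{y-x})$ of~\cite{Ler19,Ler22} holds, with an unspecified constant, as soon as $y$ is reachable from $x$. It fails with zero tests, because a change of state may require emptying a counter and filling it again.
\end{remark}

\section{Deciding Reachability in a Fixed System}
\begin{corollary}\label{cor:space}
Fix a Petri net with nested zero tests and two of its states, or fix a grammar net, a root and a bound on the index. Whether $x$ leads to $y$ with trace $w$ can be decided in nondeterministic space $O(\log(2+|w|+\norm{x}+\norm{y}))$. In particular, reachability is in PSPACE for configurations written in binary, and for fixed $x,y$ the set of traces is in NL.
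\end{corollary}
\begin{proof}
By Theorems~\ref{thm:priority} and~\ref{thm:grammar}, it is enough to consider counter values in $O(1+|w|+\norm{x}+\norm{y})$. With zero tests, we guess the run step by step. For a grammar net, a \emph{goal} consists of a nonterminal, two configurations, two positions in $w$, and a bound on the index. We guess a rule, and for a binary rule we split the goal in two. One of the new goals is solved recursively with a smaller bound on the index, and the other one replaces the current goal. A bounded number of goals is stored at any time. For reachability, we erase all labels.
\end{proof}

By~\cite{DHR24}, the bound PSPACE is tight for some fixed systems.

\part{Proof of Lemma~\ref{lem:lifting}}\label{part:lifting}
We study a run near a \emph{cut} of its positions. There, everything that matters happens again and again, and these repetitions replace the cycles of the reversible case. Of this part, only Lemmas~\ref{lem:lifting} and~\ref{lem:assembly} are needed later.

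\section{Cuts}
A \emph{cut} of $[0,L]$ splits it into a non-empty initial segment $I$ without a greatest element and a non-empty final segment $J$. Then $J$ has no least element. An interval $[a,b]$ \emph{straddles} the cut if $a\in I$ and $b\in J$. A finite intersection of straddling intervals straddles. An internal set of intervals \emph{accumulates} if every straddling interval contains one of its members. Two intervals are \emph{non-overlapping} if one of them ends no later than the other begins.

\begin{lemma}\label{lem:cuts}
The following hold.
\begin{enumerate}
\item Let $\mathcal{P}$ be a class of intervals, not necessarily internal, that contains the intervals of length at most $1$ and is closed under concatenation. Assume that every cut has a straddling interval whose straddling subintervals are all in $\mathcal{P}$. Then $[0,L]\in\mathcal{P}$.
\item If finitely many internal sets of intervals accumulate, then every straddling interval contains non-overlapping members, one from each set.
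\end{enumerate}
\end{lemma}
\begin{proof}
Let $I$ be the set of positions $t$ such that $[0,t']\in\mathcal{P}$ for some $t'\geq t$. If $L\notin I$, then $I$ defines a cut. Take the interval $[a,b]$ given for this cut, and $t'\geq a$ with $[0,t']\in\mathcal{P}$. Then $[t',b]$ straddles, so $[0,b]\in\mathcal{P}$, which contradicts $b\notin I$.

For the second item, consider a shortest member $[a,b]$ of the first set inside the given interval. It does not straddle, since otherwise $[a+1,b]$ would contain a shorter member. We pass to a straddling subinterval that does not overlap $[a,b]$, and continue with the next set.
\end{proof}

\section{Assembling Flexible Intervals}
Fix a run, a standard $c_0\geq1$, and an internal \emph{cost} $c(f)\in[1,N]$ for its intervals. A \emph{partition} of an interval is a decomposition into consecutive intervals. It is \emph{cheap} if its total cost is at most $c_0N$. Every interval is a cheap partition of itself.

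A \emph{gain} is an internal function $F\geq0$ on intervals such that $F([a,a])=0$ and $F([a,c])\leq F([a,b])+F([b,c])$. For example, a closed convex cone $C$ gives the gain $\delta_C(f)=\dist(\psi(f),C)$.

A \emph{reservoir} in an interval $h$ is a subfamily of a cheap partition of $h$, with weights $\nu_g\geq1$ whose sum is in $[N,2N]$, such that every member $g$ is flexible with fixed ends \emph{at scale $\nu_g$}. We consider the following hypothesis.
\begin{quote}
(H) Whenever a cheap partition of an interval $h$ has a huge total for a gain $F$, there is a reservoir in $h$ such that $F(g)/\nu_g$ is infinite for all its members $g$.
\end{quote}

\begin{lemma}\label{lem:assembly}
Assume \textup{(H)}. For every cut there are a straddling interval $h_0$, a subspace $V$, and an open cone $K$ of $V$ such that:
\begin{itemize}
\item[(i)] $\psi(f)$ is at small distance from $V$ for every $f\subseteq h_0$;
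\item[(ii)] $\psi(h)$ is deep in $K$ for every straddling $h\subseteq h_0$;
\item[(iii)] for every standard $z\in K$ there is a standard $n$ such that $(E(h),\psi(h))$ fills $(V,z,n)$ at every small $M\geq nN$, for every straddling $h\subseteq h_0$.
\end{itemize}
In particular, if the intervals of length at most $1$ are flexible with fixed ends, then so is $[0,L]$.
\end{lemma}

The last sentence follows from (ii), (iii) and Lemma~\ref{lem:cuts}. The rest of this section proves the three items.

\medskip

\textbf{The subspace.}
A function on intervals is \emph{tame} on $h$ if its total is small on every cheap partition of every subinterval of $h$. By Lemma~\ref{lem:uniform}, these totals then have a common small bound. A gain is \emph{persistent} if it is tame on no straddling interval. Let $V$ be a subspace of least dimension such that $\delta_V$ is not persistent, and let $h_0$ be a straddling interval on which $\delta_V$ is tame. This gives (i).

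For a standard $k$, we introduce the gain
\[
F_k(f)=\min\{\norm{q}: q\in E(f)\cap(\psi(f)+V[k])\}.
\]
It is tame on $h_0$. Otherwise (H) gives a reservoir inside $h_0$ on which $F_k(g)/\nu_g$ is infinite. Since $\delta_V$ is tame and the total weight is at least $N$, the ratio $\delta_V(g)/\nu_g$ is finite for some member $g$. This contradicts Lemma~\ref{lem:freeze} at scale $\nu_g$.

\medskip

\textbf{The cone.}
Consider the countably many pairs $(W,z)$, where $W\subseteq V$ is a subspace and $z\in W$ is a standard rational vector. An interval $g$ of weight $\nu$ \emph{has type $(W,z,n)$ up to $R$} if $\delta_W(g)\leq n\nu$ and $(E(g),\psi(g))$ fills $(W,z,n)$ at every $M\in[n\nu,R\nu]$. An interval \emph{offers $(W,z,n)$ up to $R$} if a subfamily of one of its cheap partitions can be given weights at least $1$, with sum in $[N/n,2N]$, so that all its members have that type up to $R$. Both conditions are internal, and they become weaker as $n$ grows.

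The pair $(W,z)$ is \emph{recurrent} if there is a standard $n$ such that, for every standard $R$, the intervals offering $(W,z,n)$ up to $R$ accumulate. Let $C\subseteq V$ be the closed convex cone generated by $0$ and the vectors $z$ of the recurrent pairs.

\begin{claim}\label{cl:generic}
Let $F$ be a persistent gain, and let $G\geq0$ be an internal function that is tame on a straddling $h\subseteq h_0$. There are an interval $g$ and a scale $\nu$ such that $F(g)/\nu$ is infinite, $G(g)/\nu$ is finite, and $g$ is flexible with fixed ends at scale $\nu$, with a witness $(W_g,K_g)$ satisfying $K_g\subseteq C$.
\end{claim}
\begin{proof}
List the non-recurrent pairs, if any, as $(W_i,z_i)_{i\geq1}$, with each of them occurring infinitely often. Let $n_i=2^{i+2}$. For each $i$ there are a standard $R_i$ and a straddling interval in which no interval offers $(W_i,z_i,n_i)$ up to $R_i$. By persistence and saturation, $h$ contains an interval $h'$ that makes none of these offers and has a cheap partition with a huge total for $F$. Let us take the reservoir in $h'$ given by (H).

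Since $G+\delta_V$ is tame on $h$, there is a standard $\beta$ such that the members with $(G+\delta_V)(g)\leq\beta\nu_g$ weigh at least $N/2$. The members of type $(W_i,z_i,n_i)$ up to $R_i$ weigh less than $N/n_i$, and $\sum_i1/n_i=1/4$. By saturation, some member $g$ satisfies the inequality and has none of these types. Let $\nu=\nu_g$. By restricting to $V$, we obtain a witness $(W_g,K_g)$ with $W_g\subseteq V$.

Let $z\in K_g$ be standard and rational. For all large enough $n$, the interval $g$ has type $(W_g,z,n)$ up to every standard $R$. So $(W_g,z)$ cannot occur infinitely often in our list, which means that it is recurrent. These vectors $z$ are dense in $K_g$, hence $K_g\subseteq C$.
\end{proof}

For an interval $g$ as in the claim, $\delta_C(g)/\nu$ is finite. So $\delta_C$ is not persistent, and we shrink $h_0$ to make $\delta_C$ tame on it. By minimality of $V$, the cone $C$ spans $V$. We let $K$ be the interior of $C$ in $V$.

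\medskip

\textbf{Proof of (ii).}
Assume that $\psi(h)$ is not deep in $K$. By (i), it is at small distance from a point of $V\setminus K$. By transfer of the separation theorem, there is an internal unit vector $\varphi\in V$ that is non-negative on $C$ and such that $\varphi\cdot\psi(h)$ is below a small number. Every interval $f$ satisfies $\varphi\cdot\psi(f)\geq-\delta_C(f)$. As $\psi$ is additive and $\delta_C$ is tame, the function $G(f)=|\varphi\cdot\psi(f)|$ is tame on $h$.

Let $W$ be spanned by the standard rational vectors of $V$ that are orthogonal to $\st(\varphi)$. This is a proper subspace of $V$, so $\delta_W$ is persistent. We apply Claim~\ref{cl:generic} to $\delta_W$ and $G$. Since $\delta_W(g)/\nu$ is infinite, $W_g$ is not contained in $W$. So some standard $v\in W_g$ satisfies $\st(\varphi)\cdot v<0$. Let $\tilde p$ be the projection of $\psi(g)$ on $W_g$. Because $\psi(g)$ is deep in $K_g$ at scale $\nu$, we have $\tilde p+R\nu v\in K_g\subseteq C$ for every standard $R$. Hence $\varphi\cdot\tilde p/\nu$ is infinite, and so is $G(g)/\nu$. This is a contradiction.

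\medskip

\textbf{Proof of (iii).}
The case $V=\{0\}$ is trivial. Otherwise, a standard $z\in K$ can be written as $z=\sum_{l=1}^ra_lz_l$ with $a_l>0$, for recurrent pairs $(W_l,z_l)$ such that the $z_l$ span $V$. Let $n$ be a common parameter for their recurrence. We have $\sum_lW_l=V$. A rational section of the sum map gives a standard multiple $k$ of $n!$ such that every $v\in V[k]$ is a sum of vectors $v_l\in W_l[n!]$ with $\norm{v_l}=O(\norm{v})$.

Let $n'\geq k$ be standard, let $h\subseteq h_0$ straddle, let $M\geq n'N$ be small, and let $q\in\psi(h)+V[n'!]$ be within $M/n'$ of $Mz$. We prove that $q\in E(h)$ if $n'$ is large enough. The constants hidden in $O(\cdot)$ are standard and do not depend on $n'$, $h$, $M$ or $q$.

Choose a standard $R\geq n\max_la_l\cdot M/N$. By Lemma~\ref{lem:cuts}, $h$ contains non-overlapping intervals that offer $(W_l,z_l,n)$ up to $R$, one for each $l$. Let $\mathcal{G}_l$ be the corresponding families, $\nu_l$ their total weights, and $p_l$ their total count vectors. Then $\dist(p_l,W_l)\leq2nN$. The rest of $h$ consists of at most $r+1$ intervals and of pieces of $r$ cheap partitions. Since $F_k$ is tame, we can replace all of these, without changing their count vectors modulo $V[k]$, by paths whose total count vector $q_0$ has norm $O(N)$.

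Pick $q_l\in p_l+W_l[k]$ within $O(N)$ of $Ma_lz_l$. The vector $v=q-q_0-\sum_lq_l$ is in $V[k]$ and has norm $O(M/n')$. After adding $v_l$ to $q_l$, we have
\[
q=q_0+\sum_lq_l,\qquad q_l\in p_l+W_l[n!],\qquad\norm{q_l-Ma_lz_l}=O(M/n').
\]

It remains to share $q_l$ among the members $g_1,\ldots,g_s$ of $\mathcal{G}_l$. Let $e_i$ be the component of $\psi(g_i)$ orthogonal to $W_l$, so that $\norm{e_i}\leq n\nu_{g_i}$, and let $e=\sum_ie_i$. For $0\leq j\leq s$, the vector
\[
\sum_{i\leq j}\Bigl(e_i+\frac{\nu_{g_i}}{\nu_l}(q_l-e)\Bigr)
\]
lies in $\sum_{i\leq j}\psi(g_i)+W_l$. Round it to a nearest point of $\sum_{i\leq j}\psi(g_i)+W_l[n!]$. The error is $O(1)$, and it is zero for $j=0$ and $j=s$. Taking differences, we obtain $q_l=\sum_{g\in\mathcal{G}_l}q_g$ with $q_g\in\psi(g)+W_l[n!]$ and $\norm{q_g-(\nu_g/\nu_l)q_l}=O(\nu_g)$.

Let $M_g=Ma_l\nu_g/\nu_l$. From $N/n\leq\nu_l\leq2N$ we get $a_ln'/2\leq M_g/\nu_g\leq R$. It follows that $\norm{q_g-M_gz_l}=O(M_g/n')$. When $n'$ is large enough, the type of $g$ gives $q_g\in E(g)$ for every member $g$. Hence $q\in E(h)$, and Lemma~\ref{lem:assembly} is proved.

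\section{From Relaxed Runs to Runs}
We now prove Lemma~\ref{lem:lifting}. We apply Lemma~\ref{lem:cuts} to the class of intervals that carry a flexible run. By $(*)$ and Lemma~\ref{lem:runs}, it is enough to consider a cut $(I,J)$.

Let $U$ be the set of counters that are huge somewhere in every straddling interval. Choose a straddling $h_0$ on which all the other counters are small. If $U$ is empty, the subintervals of $h_0$ are low and we are done. Otherwise, we delete the counters of $U$ and consider the relaxed run on $h_0$. By $(*)$ and Lemma~\ref{lem:runs}, all its intervals are flexible with fixed ends. With the constant cost $N$ and $c_0=1$, a cheap partition has a single piece, which is a reservoir of weight $N$. So (H) holds. After shrinking $h_0$, Lemma~\ref{lem:assembly} gives $V$ and $K$ for the relaxed run.

\medskip

Let $h=[a,b]\subseteq h_0$ straddle. Let $U_a,U_b\subseteq U$ be the sets of huge counters of $x_a$ and $x_b$. Let $\widehat V$ be the subspace of pairs $(\xi,z)$ such that $z\in V$, $\xi$ vanishes outside $U_a$, and $\xi+\Delta z$ vanishes outside $U_b$. Let $\widehat K\subseteq\widehat V$ be defined by the further conditions $z\in K$, $\xi>0$ on $U_a$, and $\xi+\Delta z>0$ on $U_b$. The pair $(x_a,\psi(h))$ is deep in each of the three cones that define $\widehat K$, so it is deep in $\widehat K$.

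It remains to realize a standard $(\xi,z)\in\widehat K$. Let $n$ be given for $z$ by (iii), and let $\Lambda=V[n!]$. A \emph{substitute} for an interval $f$ is a path equivalent to $\sigma_f$ whose count vector is in $\psi(f)+\Lambda$. We first show how to follow a straight line.

\begin{claim}\label{cl:line}
There are standard $S,B$ with the following property. Let $h'=[a',b']\subseteq h$ straddle, let $M\geq SN$ be small, and let $q\in\psi(h')+\Lambda$ be within $M/2n$ of $Mz$. Then $h'$ has a substitute with count vector $q$ that is executable from every $u$ such that $u=x_{a'}$ outside $U$, and $u$ and $u+\Delta q$ are at least $BN$ on $U$.
\end{claim}
\begin{proof}
By (i) and Lemma~\ref{lem:uniform}, there is a standard $\gamma$, independent of $h'$ and $q$, such that every point of the segment $[0,q]$ is within $\gamma N$ of $\psi(f)+\Lambda$ for every $f\subseteq h_0$. Let $S=\max\{n,4n\gamma\}$. The integer $s=\lfloor M/SN\rfloor$ is standard, and $M'=M/s$ is in $[SN,2SN]$.

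Let $t_0=a'$ and $t_s=b'$. For $0<j<s$, let $t_j$ be the least $t\geq t_{j-1}$ such that the relaxed interval $[t_{j-1},t]$ fills $(V,z,n)$ at $M'$. This internal condition holds for all $t\in J\cap h'$ by (iii), so $t_j\in I$. The last interval $[t_{s-1},t_s]$ straddles, so it satisfies the condition too.

Choose $r_j\in\psi([a',t_j])+\Lambda$ within $\gamma N$ of $\frac jsq$, with $r_0=0$ and $r_s=q$. Then
\[
\norm{r_j-r_{j-1}-M'z}\leq2\gamma N+M'/2n\leq M'/n .
\]
So $[t_{j-1},t_j]$ has a substitute with count vector $r_j-r_{j-1}$ that leads from $x_{t_{j-1}}$ to $x_{t_j}$ outside $U$. We concatenate these substitutes. Each of them has a hurdle of norm $O(SN)$, and starts within $O(\gamma N)$ of the segment $[u,u+\Delta q]$. A large enough $B$ makes them all executable on $U$.
\end{proof}

Next we make the counters of $U$ large, by an induction in the style of Rackoff.

\begin{claim}\label{cl:climb}
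For every $X\subseteq U$ there is a standard $\ell$ with the following property. For every $t\in I\cap h$, there are $t'\in I$ with $t'\geq t$ and a substitute for $[t,t']$ of size at most $\ell N$ that, once the counters of $X$ are deleted, leads from $x_t$ to a configuration equal to $x_{t'}$ outside $U$ and at least $BN$ on $U\setminus X$.
\end{claim}
\begin{proof}
We use a downward induction on $X$. For $X=U$ we take the empty path. Otherwise, let $\ell'$ be suitable for all strict supersets of $X$. Choose a standard integer $\beta\geq B+\kappa\ell'$ such that the counters outside $U$ stay below $\beta N$ on $h_0$. Let $t_1\geq t$ be the first position at which some counter outside $X$ is at least $\beta N$, and let $Y\subseteq U\setminus X$ be the set of such counters at $t_1$. By definition of $U$, the position $t_1$ is at most every element of $J$. So $t_1\in I$.

We look for a small substitute for $[t,t_1]$ that, with $X$ deleted, leads from $x_t$ to a configuration that is at least $\beta N$ on $Y$ and equal to $x_{t_1}$ elsewhere. If $t_1=t$, the empty path is suitable. Otherwise, the run on $[t,t_1]$ with $X$ deleted has a small source, and it is flexible. This follows from $(*)$ if $X$ is not empty. If $X$ is empty, it holds because the run consists of a low interval followed by one action. We apply Lemma~\ref{lem:freeze} to the subspace of pairs $(x,\psi)$ such that $x=0$, $\psi\in V$, and $\Delta\psi$ vanishes on the counters that are small at $t_1$. As linear forms we take the final values of the counters that are huge at $t_1$, which all belong to $Y$. This gives the substitute.

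The preceding paragraph applies to the internal set of all $t\in h$ for which $t_1$ exists in $h$. By Lemma~\ref{lem:uniform}, the least sizes of these substitutes have a common small bound. We finish by appending the path given for $X\cup Y$ and $t_1$, whose hurdle and displacement have norm at most $\kappa\ell'N$.
\end{proof}

Let $\sigma^+$ be the substitute for $[a,a']$ given by Claim~\ref{cl:climb} with $X=U_a$ and $t=a$. We can also reverse time, by giving each action $e$ the hurdle $H(e)+\Delta\psi(e)$, replacing $\Delta$ by $-\Delta$, exchanging source and target states, and reading traces backwards. This preserves flexibility, and hence all our assumptions. So there are $b'\in J$ and a small substitute $\sigma^-$ for $[b',b]$ that, with $U_b$ deleted, leads to $x_b$ from a configuration equal to $x_{b'}$ outside $U$ and at least $BN$ on $U\setminus U_b$.

Let $n'$ be a large standard integer, let $M\geq n'N$ be small, and let $(x',q')\in(x_a,\psi(h))+\widehat V[n'!]$ be within $M/n'$ of $M(\xi,z)$. Let $y'=x'+\Delta q'$. Then $x'=x_a$ outside $U_a$, and $y'=x_b$ outside $U_b$. By taking $n'$ large, we make $x'$ on $U_a$ and $y'$ on $U_b$ exceed any given standard multiple of $N$. So $\sigma^+$ leads from $x'$ to some $u$, and $\sigma^-$ leads from some $u'$ to $y'$, where $u$ and $u'$ are at least $BN$ on $U$.

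The vector $q=q'-\psi(\sigma^+)-\psi(\sigma^-)$ belongs to $\psi([a',b'])+\Lambda$ and satisfies $u+\Delta q=u'$. For large $n'$ it is within $M/2n$ of $Mz$. Claim~\ref{cl:line} gives a substitute $\sigma$ for $[a',b']$ with count vector $q$ that is executable from $u$. The path $\sigma^+\sigma\sigma^-$ shows that $(x',q')\in P(\sigma_h)$. This proves Lemma~\ref{lem:lifting}.

\part{Proof of Lemma~\ref{lem:low}}\label{part:low}
When all configurations are small, no counter can be deleted at scale $N$. We look instead for intervals in which a counter can be deleted at a smaller scale, and we combine them by Lemma~\ref{lem:assembly}. Throughout this part we assume $(*)$, and we consider a run whose trace and configurations are small. By Lemma~\ref{lem:runs}, the two notions of flexibility coincide for such runs, and they hold for intervals of finite length.

\section{Finite Scales}
We begin with a property of monoids.

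\begin{lemma}\label{lem:monoid}
Let $D\subseteq\setZ^m$ be a standard monoid. Let $p$ be the sum of an internal sequence of vectors $p_j\in D$ such that every $(D,p_j)$ is flexible at scale $1$. Then $(D,p)$ is flexible at scale $1$.
\end{lemma}
\begin{proof}
Let $V$ be a subspace of least dimension that contains all but finitely many of the $p_j$. Finite sums preserve flexibility, so we may discard the exceptions. Let $C$ be the closed convex cone generated by $D\cap V$. It spans $V$ by minimality. Let $K$ be its interior in $V$.

The group $\Gamma$ generated by $D\cap V$ contains $p$ and some $V[k]$. A standard $z\in K$ can be written as $\sum_la_ls_l$ with $a_l>0$, for finitely many $s_l\in D\cap V$ that generate $\Gamma$. If $q\in\Gamma$ is within $M/n$ of $Mz$ and $M\geq n$, then $q-\sum_l\lfloor Ma_l\rfloor s_l$ is an integer combination of the $s_l$ with coefficients $O(M/n)$. So $q\in D$ when $n$ is large, and $z$ is realized.

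Assume that $p$ is not deep in $K$. Then some internal unit vector $\varphi\in V$ is non-negative on $C$, with $\varphi\cdot p$ finite. Let $W$ be spanned by the standard rational vectors of $V$ that are orthogonal to $\st(\varphi)$. By minimality, infinitely many $p_j$ are outside $W$. Consider one of them, with a witness $(W_j,K_j)$ such that $W_j\subseteq V$.

Every standard $z\in K_j$ is a limit of vectors $e/M$, where $M>0$ and $e\in D\cap(p_j+W_j)$ are standard. Hence $K_j\subseteq C$. Moreover, one of these vectors $e$ is outside $W$. This is clear if $W_j\subseteq W$, and otherwise we choose $z\notin W$. For this $e$ we have $\st(\varphi)\cdot e>0$. The point $p_j-e$ of $W_j$ is at finite distance from $p_j$, so it is in $K_j$. Therefore $\varphi\cdot p_j\geq\varphi\cdot e$, and $1/(\varphi\cdot p_j)$ is finite.

By Lemma~\ref{lem:uniform}, the infinitely many terms $\varphi\cdot p_j$ with $p_j\notin W$ have a standard positive lower bound. The other terms are non-negative. So $\varphi\cdot p$ is infinite, which is a contradiction.
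\end{proof}

\begin{corollary}\label{cor:finite}
If $N$ is finite, the run is flexible.
\end{corollary}
\begin{proof}
Only finitely many actions have a non-empty trace, so by concatenation we may assume that the trace is empty. By Lemma~\ref{lem:uniform}, the run visits finitely many \emph{nodes}, that is, pairs of a state and a configuration, and they are standard. Split the run at the first visit of each node, and remove simple cycles from each part as long as possible. What remains is a run of finite length that visits every node.

Let $D$ be the standard monoid generated by the count vectors of the runs with empty trace that lead from one of these nodes to itself. A removed cycle has finite length, so it is flexible with fixed ends. Hence its count vector $p_j$ satisfies the assumption of Lemma~\ref{lem:monoid}. Since cycles can be inserted at every node, $E([0,L])$ contains the sum of $D$ and of the sets $E(f)$ of the remaining actions. This is a finite sum of flexible pairs.
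\end{proof}

\section{Runs that Stay Away from Zero}
The next lemma is the place where a counter is deleted. It holds at every scale, and for intervals of arbitrary runs.

\begin{lemma}\label{lem:return}
If $f=[a,b]$ is such that $\tr(f)$ and $x_b-x_a$ are small and $x_a$ is huge, then $f$ is flexible with fixed ends.
\end{lemma}
\begin{proof}
Delete a counter $i$ that is huge in $x_a$. By $(*)$ and Lemma~\ref{lem:runs}, the relaxed interval is flexible with fixed ends. Restrict to the subspace $(\Delta\psi)(i)=0$. A small element of the result comes from a path with a small hurdle. This path is executable from $x_a$ on counter $i$ as well, and it leads to $x_b$.
\end{proof}

\begin{corollary}\label{cor:annulus}
If $N$ is infinite, and there is a standard $\epsilon>0$ such that $\norm{x_t}\geq\epsilon N$ for all $t$, then the run is flexible.
\end{corollary}
\begin{proof}
Let $c([a,b])=1+\norm{x_b-x_a}+|\tr([a,b])|$ and $c_0=d+4$. After multiplying $N$ by a standard factor, all costs and all counter values are at most $N$. By Lemma~\ref{lem:assembly}, it is enough to check (H). Consider a cheap partition of $h$ with a huge total for a gain $F$, and let $F'=\min\{F,N\}$.

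Assume first that the total of $F'$ is huge, say $\lambda^2N$ with $\lambda$ infinite. Keep the pieces with $F'(f)\geq\lambda c(f)$, and give them the weights $\nu_f=F'(f)/\lambda$. These weights are in $[c(f),N/\lambda]$, and their sum is at least $(\lambda-c_0)N$. So some subfamily has a total weight in $[N,2N]$. It is a suitable reservoir, by Lemma~\ref{lem:return} at the scales $\nu_f$.

Otherwise, only finitely many pieces have a gain above $N$, and so one piece $[a,b]$ has a huge gain. If one of its actions has a huge gain, then this action, with weight $N$, is a suitable reservoir. If not, the gains of its actions are at most $\beta N$ for a standard $\beta$. Choose an infinite integer $T\leq N$ such that $T^{d+2}(\beta+1)N\leq F([a,b])$. For $1\leq i\leq T^{d+2}$, let $t_i$ be the first position with $F([a,t_i])\geq i(\beta+1)N$. By subadditivity, $F([t_i,t_j])\geq N$ whenever $i<j$.

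The vectors $(x_{t_i},|\tr([a,t_i])|)$ lie in $[0,N]^{d+1}$. So $T$ of them lie in a common box of side $N/T$. Split $h$ at the corresponding positions. The cost of this partition is at most $2N+T(1+(d+1)N/T)\leq c_0N$. Its total for $F'$ is at least $(T-1)N$, and we are back in the first case.
\end{proof}

\section{Proof of Lemma~\ref{lem:low}}
Let $w(t)=1+\norm{x_t}$, let $c([a,b])=w(a)+w(b)+|\tr([a,b])|$, and let $c_0=9$. After multiplying $N$ by a standard factor, all costs are at most $N$. Again, it is enough to check (H). Consider a cheap partition of $h$ whose total for a gain $F$ is $\lambda^2N$, with $\lambda$ infinite.

\medskip

An interval $[a,b]$ is \emph{heavy} if $F([a,b])\geq\lambda(w(a)+w(b))$. In each piece of the partition, choose a maximal family of non-overlapping heavy intervals that are minimal for inclusion. Give each chosen interval $f=[a,b]$ the weight $\nu_f=F(f)/\lambda\geq w(a)+w(b)$. The gaps left in the pieces are not heavy, and their ends are ends of chosen intervals or of pieces. By subadditivity,
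\[
\lambda^2N\leq\lambda\sum_f\nu_f+\lambda\Bigl(\sum_f\nu_f+c_0N\Bigr).
\]
So $\sum_f\nu_f$ is huge.

\medskip

We now trim each chosen interval $f=[a,b]$, of weight $\nu$. By symmetry, assume that $w(b)\leq w(a)$, so that $w(b)\leq\nu/2$. Let $t$ be the first position in $f$ after $a$ with $w(t)\leq\nu/4$, or $t=b$ if there is none, and let $g=[a,t]$. By minimality $[t,b]$ is not heavy, so $F([t,b])\leq3\lambda\nu/4$. Therefore:
\begin{equation}\label{eq:block}
F(g)\geq\lambda\nu/4,\qquad w\leq\nu\text{ at the ends of }g,\qquad w>\nu/4\text{ at its other positions}.
\end{equation}
If some weight is at least $N$, we keep only that interval $g$, and we lower its weight to $N$. This preserves~\eqref{eq:block}. Otherwise, we discard the intervals $g$ whose trace is longer than their weight. They weigh at most $N$ in total, so among the others we can keep a subfamily whose total weight is in $[N,2N]$. In both cases, every kept interval satisfies~\eqref{eq:block} and $|\tr(g)|\leq\nu$. The kept intervals and the gaps between them form a partition of $h$ of cost at most $c(h)+4\cdot2N\leq c_0N$.

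\medskip

It remains to show that a kept interval $g$ is flexible with fixed ends at its scale $\nu$. Its first and last actions are flexible by $(*)$. Consider the run between these two actions, if there is one. Its intervals that are low at scale $\nu$ carry flexible runs. This follows from Corollary~\ref{cor:finite} if $\nu$ is finite, and from~\eqref{eq:block} and Corollary~\ref{cor:annulus} if $\nu$ is infinite. By Lemma~\ref{lem:lifting}, this run is flexible at scale $\nu$. So is the run on $g$, by concatenation. Since the ends of $g$ are small at scale $\nu$, Lemma~\ref{lem:runs} shows that $g$ is flexible with fixed ends. The kept intervals are thus the reservoir required by (H). This proves Lemma~\ref{lem:low}, and with it Theorem~\ref{thm:iteration}.

\part{Conclusion}\label{part:conclusion}
Once a Petri net with nested zero tests or with a finite-index stack is fixed, its shortest runs are linear in the configurations and the trace. The non-elementary cost of reachability in these models thus lies in a constant that depends only on the system.

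Two problems remain open. The first one is to compute this constant. By~\cite{CO21,Ler21} it has no primitive recursive bound in the size of the system, and our proof gives no bound at all. The second one is whether the constant of Theorem~\ref{thm:grammar} can be chosen independently of the index. Our induction uses one application of Theorem~\ref{thm:iteration} for each level of the index, so it does not reach unrestricted recursion. A positive answer would give linear runs in every fixed Petri net with a stack.

\end{document}
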